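Claude

*Autonomous unpublished manuscript*

Article

# The Computational Price of Positive Semi-Definiteness in Sparse Covariance Estimation

**Abstract:** Constrained covariance estimators are meant to be sparse, positive semi-definite, accurate and computable. We prove that these four aims are incompatible unless NP ⊆ P/poly, and we determine the exact exponent of the loss. Suppose that the sparse component of a $p\times p$ covariance matrix has $k\ge p$ non-zero off-diagonal entries, at most $d$ per row, and eigenvalues in $[1/\kappa,1]$. From $n$ observations with bounded fourth moments, a global minimizer of the constrained $L_q$ problem with small $q$ has squared Frobenius error $O(k\log p/n)$. For polynomial-time estimators that are positive semi-definite with $O(k)$ non-zero entries, the best error is larger by the factor $\max\{1,\min\{(pd/k)^{1/2},(np/k)^{1/3},\kappa,\kappa^2d/n\}\}$, up to sub-polynomial terms. For Gaussian data with $k\asymp p\ge n$ and no restriction on $d$ or $\kappa$, the rate per variable falls from $n^{-1}$ to $n^{-2/3}$. We also find the corresponding loss under the max norm.

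**Keywords:** high-dimensional covariance matrix; positive semi-definite constraint; $L_q$ regularization; computational lower bound

**MSC:** 62H12; 68Q17; 90C22

## 1. Introduction

In an approximate factor model [2], the covariance matrix of $p$ variables has the form

$$\Sigma=L+S,\tag{1}$$

where $L$ has low rank and $S$ is sparse. Both components are covariance matrices, so their estimators should be positive semi-definite. Thresholding [3] gives sparse estimators with minimax rates [4], but they often have negative eigenvalues.

Several remedies have been proposed. Reference [5] added a log-determinant barrier to an $L_1$ penalty, and References [6,7] imposed an eigenvalue constraint. Reference [6] obtained the optimal Frobenius rate without bounding the eigenvalues away from zero, but its theorem does not bound the number of non-zero entries of the estimator. Reference [8] preserved the support by linear shrinkage. This at most doubles the spectral error, whereas its Frobenius guarantee needs an extra assumption on the initial estimator.

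Wang, Kong, Wang and Yang [1] combined the constraints with non-convex penalties. Given a pilot estimator $\widetilde\Sigma$, possibly one designed for data with only four moments, they considered

$$\min_{L,S\succeq0}\ \frac12\|L+S-\widetilde\Sigma\|_F^2+\lambda_L\|L\|_q^q+\sum_{u\ne v}\lambda_{uv}|S_{uv}|^q,\tag{2}$$

where $\|\cdot\|_q$ is the Schatten quasi-norm. Their algorithm computes stationary points. This leaves a basic question: can any tractable method deliver what a global solution of Problem (2) is designed to deliver?

We answer this question for the Frobenius norm and the max norm. With the parameters described in the abstract, define

$$\Lambda:=\max\Big\{1,\ \min\Big\{\Big(\frac{pd}{k}\Big)^{1/2},\ \Big(\frac{np}{k}\Big)^{1/3},\ \kappa,\ \frac{\kappa^2d}{n}\Big\}\Big\}.\tag{3}$$

Our contributions are the following.

- Unless NP ⊆ P/poly, a polynomial-time estimator that is sparse and positive semi-definite has squared Frobenius error at least $p^{-\varepsilon}\Lambda k/n$ whenever $\Lambda$ grows polynomially (Theorem 2). If any one of these three requirements is dropped, $k\log p/n$ is attainable.
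- The exponent is exact in all four regimes of (3), since a polynomial-time method attains $\Lambda k\log^2p/n$ (Theorem 1).
- For row-sparse matrices and large $n$, the same requirements raise the max norm error from about $n^{-1/2}$ to about $(d/n)^{1/2}$ (Theorem 3).

Earlier computational lower bounds in sparse covariance models concern principal components or detection and assume that planted clique is hard [9,10]. The closest precedent for Theorem 2 is Reference [11], which proved a gap for regression with a sparse output under NP ⊄ P/poly. See also [12] for learning trade-offs derived from NP-hardness. In [11], the difficulty comes from the design matrix. Here every entry is estimated directly, and the difficulty comes from the constraint.

We borrow several ideas. The encoding of vertex covers by a fixed linear system and an error-correcting code follows [13]. The flows on formulas come from secret sharing [14]. Random rounding of matrix entries follows [15].

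Section 2 fixes notation and states the results that we quote. Section 3 gives the statistical benchmarks. Sections 4 and 5 contain the upper and lower bounds. Section 6 discusses them, and all proofs are in Section 7.

## 2. Notations and Preliminaries

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $|\cdot|_{\max}$ for the Frobenius, spectral and max norms, and $|S|_0$ for the number of non-zero off-diagonal entries of $S$. The symbol $\lesssim$ hides an absolute constant, and $[N]:=\{1,\dots,N\}$.

Let $p\ge3$, $1\le d\le p\le k\le pd$ and $\kappa\in[1,\infty]$. The class $\mathcal U(k,d,\kappa)$ consists of the matrices $S$ with $\kappa^{-1}I\preceq S\preceq I$ and $|S|_0\le k$ that have at most $d$ non-zero off-diagonal entries per row. Taking $d=p$ and $\kappa=\infty$ removes the restrictions on rows and on conditioning.

The class $\mathcal P(k,d,\kappa)$ consists of the centered laws on $\mathbb R^p$ with $\max_u\mathbb EY_u^4\le3$ and

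$$\Sigma=L+S\preceq I,\qquad S\in\mathcal U(k,d,\kappa),\qquad L\succeq0,\qquad \operatorname{rank}(L)\le k/n.$$

It contains every centered Gaussian law with such a covariance matrix. Its subclass with $L=0$ is $\mathcal P_0(k,d,\kappa)$.

A *polynomial-time estimator* is a randomized algorithm with running time polynomial in $np$. It receives the parameters of the class and $n$ independent observations, truncated to polynomially many bits. The assumption NP ⊄ P/poly says that satisfiability has no circuits of polynomial size.

We use five known facts.

**(F1)** ([17], Corollary 3.12 and Remark 3.13.) Let $X$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent and centered. If $|X_{uv}|\le(\log p)^{-1/2}$ and $\max_u\sum_v\mathbb EX_{uv}^2\le1$, then $\|X\|_2\le c_1$ with probability at least $1-1/p$, where $c_1$ is absolute.

**(F2)** ([18].) Let $\mathcal Z\subset(\mathbb R^m)^s$ be bounded and let $f_i:\mathbb R^m\to\mathbb R$ be $\mathsf L$-Lipschitz. For independent uniform signs $\epsilon_i$ and sign vectors $\boldsymbol\epsilon_i\in\{\pm1\}^m$,

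$$\mathbb E\sup_{z\in\mathcal Z}\sum_i\epsilon_if_i(z_i)\le\sqrt2\,\mathsf L\ \mathbb E\sup_{z\in\mathcal Z}\sum_i\langle\boldsymbol\epsilon_i,z_i\rangle.$$

**(F3)** ([19].) For every $M$ there is $H\in\{\pm1\}^{\ell\times M}$ with $M\le\ell\lesssim M^2$ such that the entries of a uniformly chosen row are unbiased and four-wise independent.

**(F4)** ([20].) For fixed $t\ge3$, it is NP-hard to approximate the minimum vertex cover of a $t$-uniform hypergraph within any constant factor less than $t-1$.

**(F5)** ([21].) For fixed $c\in(0,1)$, it is NP-hard to approximate, within a factor $2^{(\log M)^{1-c}}$, the least number of true variables that satisfy a monotone formula of size $M$.

## 3. Covariance Estimation with One Requirement Removed

Under a law in $\mathcal P(k,d,\kappa)$, each product $Y_uY_v$ has variance at most 3. Hence there is an absolute constant $c_2\ge2$ such that, for $n\ge c_2\log p$, the entrywise median-of-means pilot [16] satisfies

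$$|\widetilde\Sigma-\Sigma|_{\max}\le\lambda_0:=c_2\sqrt{\log p/n}\tag{4}$$

with probability at least $1-1/p$. Let $\widetilde S$ be obtained from $\widetilde\Sigma$ by deleting the off-diagonal entries of modulus at most $2\lambda_0$.

**Proposition 1.** *On the event (4), the following statements hold.*

*(i) $|\widetilde S|_0\le2k$ and $\|\widetilde S-S\|_F\le7\lambda_0\sqrt k$. The projection of $\widetilde S$ onto the positive semi-definite cone obeys the same error bound.*

*(ii) In Problem (2), fix the low-rank variable at zero and take $\lambda_{uv}=24\lambda_0^2$ and $0\le q\le1/\log(np)$, with $0^0:=0$. Take any feasible point whose objective value is at most that of the true $S$, such as a global minimizer. Delete its off-diagonal entries of modulus at most $1/(np)$ and add $I/n$. The result $\widehat S$ satisfies $\widehat S\succeq0$, $|\widehat S|_0\le10k$ and $\|\widehat S-S\|_F^2\lesssim k\log p/n$.*

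Since $\|L\|_F^2\le k/n$, these rates also hold for estimating $\Sigma$. Thus the usual rate survives if we give up positivity, sparsity or polynomial time.

## 4. A Polynomial-Time Method

The following method repairs any sparse and accurate estimator $\widetilde S$. Let $Z$ be the set of off-diagonal positions at which $\widetilde S$ vanishes. Given $\lambda>0$, put $c_0:=c_1+1$ and

$$g_0:=\min\{(\lambda^2k/p)^{1/3},\ \lambda(dk/p)^{1/4}\},\qquad g:=\max\{1/(c_0\kappa),\ g_0,\ \lambda\sqrt{\log p}\}.$$

**Algorithm 1.**

**Step 1.** Find $B\succeq\kappa^{-1}I$ such that, with $d_u:=\lambda^{-1}\sum_{v:(u,v)\in Z}|B_{uv}|$,

$$\|B-\widetilde S\|_F\le3\lambda\sqrt k,\qquad\sum_ud_u\le3k,\qquad\sum_ud_u^2\le9kd.$$

**Step 2.** Let $\mathcal K:=\{u:\lambda^2d_u\le g\}$. Replace the rows and columns outside $\mathcal K$ by those of $I$.

**Step 3.** Independently for each $(u,v)\in Z\cap\mathcal K^2$ with $u<v$ and $|B_{uv}|<\lambda$, replace $B_{uv}$ and $B_{vu}$ by $\lambda\operatorname{sign}(B_{uv})$ with probability $|B_{uv}|/\lambda$, and by zero otherwise.

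**Step 4.** For $u\in\mathcal K$, add $c_0w_u-\kappa^{-1}$ to the $u$th diagonal entry, where $w_u:=g+\lambda^2d_u/g$. Output the result as $\widehat S$.

**Theorem 1.** *Suppose that $S\in\mathcal U(k,d,\kappa)$, $|\widetilde S|_0\le2k$ and $\|\widetilde S-S\|_F\le\lambda\sqrt k$. Algorithm 1 runs in polynomial time. With probability at least $1-2/p$, its output is positive definite, $|\widehat S|_0\le20k$, and*

$$\|\widehat S-S\|_F^2\lesssim\lambda^2k\Big(1+\min\Big\{\Big(\frac{pd}k\Big)^{1/2},\Big(\frac p{\lambda^2k}\Big)^{1/3},\kappa,\kappa^2d\lambda^2\Big\}\Big)+\lambda^2p\log p.$$

*In particular, with $\widetilde S$ from Section 3 and $\lambda=7\lambda_0$, we have $\|\widehat S-\Sigma\|_F^2\lesssim\Lambda k\log^2p/n$ with probability at least $1-3/p$, uniformly over $\mathcal P(k,d,\kappa)$.*

## 5. Computational Lower Bounds

Our main theorem shows that no polynomial-time method avoids the factor $\Lambda$, even if it may add a low-rank component.

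**Theorem 2.** *Assume NP ⊄ P/poly. Fix $c\in(0,1)$, $\varepsilon>0$ and $C\ge1$. Let $n,k,d,\kappa$ be functions of $p$ with $n\le p^{1/c}$ and $\Lambda\ge p^c$, and put $\mathcal R:=p^{-\varepsilon}\Lambda k/n$.*

*(i) No polynomial-time estimator $(\widehat L,\widehat S)$ satisfies*

$$\widehat L,\widehat S\succeq0,\qquad\operatorname{rank}(\widehat L)\le\mathcal R,\qquad|\widehat S|_0\le Ck,\qquad\|\widehat L+\widehat S-\Sigma\|_F^2\le\mathcal R\tag{5}$$

*with probability at least $1/2$ for all large $p$ and all laws in $\mathcal P_0(k,d,\kappa)$.*

*(ii) If $d\ge n$, this remains true when only Gaussian laws are considered.*

*(iii) If $k=p^{1+o(1)}$, statements (i) and (ii) remain true with $C=\exp((\log p)^{1-c})$.*

Part (iii) covers every polylogarithmic inflation of the support. Taking $d=p$ and $\kappa=\infty$ in Theorems 1 and 2 gives the high-dimensional Gaussian case.

**Corollary 1.** *Assume NP ⊄ P/poly, and let $n\le p\le k\le np^{1-c}$ for a fixed $c>0$. Consider Gaussian laws in $\mathcal P(k,p,\infty)$, the loss $p^{-1}\|\widehat S-\Sigma\|_F^2$, and estimators with $\widehat S\succeq0$ and $|\widehat S|_0\le20k$. Without a time limit, the rate $k\log p/(np)$ is attainable. The optimal polynomial-time rate is*

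$$\Big(\frac{k}{np}\Big)^{2/3},$$

*up to a factor $p^{\varepsilon}$ for every $\varepsilon>0$.*

When $k=pd$, we have $\Lambda=1$. The obstruction then appears in the max norm.

**Theorem 3.** *Fix $c\in(0,1)$, $\varepsilon>0$ and $C\ge25$, and let $p^c\le d\le p^{1-c}$ and $d^3\le n\le p^{1/c}$. Consider laws in $\mathcal P_0(pd,d,\infty)$ and positive semi-definite estimators with at most $Cd$ non-zero off-diagonal entries per row.*

*(i) With probability $1-O(1/p)$, max norm error $O(\sqrt{\log p/n})$ is attainable without a time limit, and $O(\sqrt{d\log p/n})$ is attainable in polynomial time.*

*(ii) Unless NP ⊆ P/poly, no polynomial-time estimator attains error $p^{-\varepsilon}\sqrt{d/n}$ with probability at least $1/2$ for all large $p$ and all such laws.*

The hard laws contain *hub* variables, each correlated with many small groups of *satellite* variables. The large hub–satellite covariances specify instances of a covering problem. The small ones encode solutions and lie below the noise level. Each satellite group is nearly singular, so positivity forces an estimator either to supply small entries that solve the instances or to incur a large error.

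## 6. Discussion and Conclusions

Formula (3) identifies when sparsity and positivity are jointly expensive. A polynomial loss requires both uneven row sparsity and a growing condition number. In that range, Theorem 2 applies to every polynomial-time algorithm for Problem (2) that returns a sparse output, whatever its $q$, tuning parameters or initial point. By Proposition 1(ii), for small $q$ no polynomial-time algorithm can even be guaranteed to match the objective value of the true matrix.

The results have three limits. The upper and lower bounds agree in their exponents, not in logarithmic factors. For $d<n$, and in Theorem 3, the lower bounds may use heavy-tailed laws, and we do not determine the Gaussian rate there. Estimators with polynomially more than $k$ non-zero entries are not covered.

## 7. Proof

### Proof of Proposition 1

Write $\widetilde\Sigma=S+L+E$, where $|E|_{\max}\le\lambda_0$ and $\|L\|_F\le\lambda_0\sqrt k$. Let $\Gamma$ be the union of the diagonal and the support of $S$, so that $|\Gamma|\le2k$.

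(i) An entry outside $\Gamma$ survives only if $|L_{uv}|>\lambda_0$. There are at most $k$ such entries, and each has $|\widetilde S_{uv}|\le2|L_{uv}|$. On $\Gamma$ the error is at most $3\lambda_0+|L_{uv}|$. Hence $\|\widetilde S-S\|_F\le(3\sqrt2+2)\lambda_0\sqrt k$. Projection onto a closed convex set containing $S$ does not increase the distance to $S$.

(ii) Let $S+\Delta$ be the feasible point and $\pi:=\sum_{u\ne v}|(S+\Delta)_{uv}|^q$. Since $|S|_{\max}\le1$,

$$\tfrac12\|\Delta\|_F^2+24\lambda_0^2\pi\le\langle L+E,\Delta\rangle+24\lambda_0^2k.$$

The matrix $L$ and the part of $E$ on $\Gamma$ contribute at most $3\lambda_0\sqrt k\|\Delta\|_F\le\|\Delta\|_F^2/8+18\lambda_0^2k$. Outside $\Gamma$, use $\lambda_0|x|\le x^2/4+12\lambda_0^2|x|^q$. This follows by comparing $|x|$ with $4\lambda_0$, because $(4\lambda_0)^{-q}\le3$. We obtain

$$\|\Delta\|_F^2/8+12\lambda_0^2\pi\le42\lambda_0^2k.$$

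At most $(np)^q\pi\le10k$ off-diagonal entries survive the deletion. The deleted matrix has Frobenius norm at most $1/n$, so adding $I/n$ restores positivity. The total change has norm at most $2\sqrt p/n\le\lambda_0\sqrt k$. □

### Proof of Theorem 1

On $Z$, the matrices $S$ and $S-\widetilde S$ agree. By the Cauchy–Schwarz inequality, $B=S$ therefore has $\sum d_u\le k$ and $\sum d_u^2\le kd$. It follows that the convex set in Step 1 contains the Frobenius ball of radius $\lambda/p$ about $S+\lambda I$. The set is bounded and has a polynomial-time separation oracle, so the ellipsoid method [22] finds a point in it.

Let $\Delta$ be the change made in Step 3. Its entries above the diagonal are independent and centered, with $|\Delta_{uv}|\le\lambda$ and $\sum_v\mathbb E\Delta_{uv}^2\le\lambda^2d_u$. Since $w_v\ge g\ge\lambda\sqrt{\log p}$ and $w_ug\ge\lambda^2d_u$, (F1) applies to $\Delta_{uv}/\sqrt{w_uw_v}$. Thus $\Delta\succeq-c_1\operatorname{Diag}(w)$ with probability at least $1-1/p$. The block of $\widehat S$ on $\mathcal K$ then dominates $\operatorname{Diag}(w)$, and $\widehat S$ is positive definite.

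The number of unordered non-zero pairs in $Z$ after Step 3 is a sum of independent indicators with mean at most $3k/2$. By Chernoff's bound, it exceeds $9k$ with probability at most $2^{-9k}$. Otherwise $|\widehat S|_0\le20k$ and $\|\Delta\|_F^2\le\lambda\sum|\Delta_{uv}|\le21\lambda^2k$.

Each row of $S$ has Euclidean norm at most 1, so each index removed in Step 2 costs $O(1)$. Also $\|B-S\|_F\le4\lambda\sqrt k$. With $h(x):=\min\{1/x,d\lambda^2/x^2\}$, we get

$$\|\widehat S-S\|_F^2\lesssim\lambda^2k+\sum_u\min\Big\{1,\frac{\lambda^4d_u^2}{g^2}\Big\}+p(c_0g-\kappa^{-1})^2\lesssim\lambda^2k(1+h(g))+p(c_0g-\kappa^{-1})^2.$$

The number $g_0$ solves $pg_0^2=\lambda^2k\,h(g_0)$. According to which value $g$ takes, the last term is therefore zero, $O(\lambda^2k\,h(g))$ or $O(\lambda^2p\log p)$. Finally, $h$ is decreasing, and

$$h(g_0)=\min\{(p/(\lambda^2k))^{1/3},(pd/k)^{1/2}\},\qquad h(1/(c_0\kappa))\lesssim\min\{\kappa,\kappa^2d\lambda^2\}.$$

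This proves the error bound. The last assertion follows from Proposition 1(i). □

### Proof of Theorem 2

Suppose that such an estimator exists. We may assume $\varepsilon\le c$. We may also replace $\kappa$ by $\min\{\kappa,n\}$, which shrinks the class and leaves $\Lambda$ unchanged.

On the event (5), positivity of both components and $\Sigma\preceq I$ give

$$\|\widehat L\|_F^2\le\langle\widehat L,\widehat L+\widehat S\rangle\le\operatorname{tr}\widehat L+\sqrt{\mathcal R}\,\|\widehat L\|_F\le2\sqrt{\mathcal R}\,\|\widehat L\|_F.$$

Since $\Sigma=S$, we have $\|\widehat S-S\|_F^2\le9\mathcal R$. From now on, only $\widehat S$ is used.

**Step 1: Formulas as subspaces.** Consider a list of monotone formulas in $N$ variables, viewed as trees of AND and OR gates with $M\ge N$ leaves in total. A *task* is a set $\mathcal H$ of roots. A *solution* is a set $\mathcal C\subseteq[N]$ of true variables that satisfies every root in $\mathcal H$. We treat two cases together.

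- *Case A*, for constant $C$. Fix $t>1440C+1$. The list has one OR gate for every $t$-subset of $[N]$. An instance is a task, that is, a hypergraph, and its solutions are its vertex covers.
- *Case B*, for part (iii). An instance is a single formula, and the task is its root.

A *flow* $\theta$ assigns a real number to every node. Each child of an AND gate must carry the value of the gate, and the values of the children of an OR gate must sum to the value of the gate. Let $\theta^v\in\mathbb R^M$ list the values at the leaves labelled $v$, with zeros at the other leaves. With $H$ from (F3) and a number $\eta\in(0,1]$, define

$$\Phi(\theta):=\big((\theta(e))_{e\text{ a root}},\ \eta H\theta^1,\dots,\eta H\theta^N\big)\in\mathbb R^m,\qquad m:=M+N\ell.$$

The first part is padded with zeros to length $M$, and its coordinates are called *anchors*. The other $N$ parts are called *banks*. Let $P$ be the orthogonal projector onto the range of $\Phi$, and let $Q:=I-P$.

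A solution $\mathcal C$ defines a 0–1 flow: give the value 1 to the roots in $\mathcal H$, and pass it to the first satisfied child at each OR gate. Let $x(\mathcal C)$ be the image of this flow under $\Phi$. The set $[N]$ is always a solution. Since $H^TH=\ell I$,

$$\|x(\mathcal C)\|\le m,\qquad\|x(\mathcal C)-x([N])\|\le\eta m.\tag{6}$$

If $|\mathcal C|\le K$ with $K\ge1$, then $x(\mathcal C)$ has at most $2K\ell$ non-zero entries.

**Lemma 1.** *Suppose that $U\subseteq[N]$ does not satisfy the root $e$, and that $x\in\mathbb R^m$ has at most $\ell/12$ non-zero entries in each bank $v\notin U$. Then $\eta|x_e|\le2\|Qx\|$.*

*Proof.* Descend from $e$, keeping one false child at each AND gate and all children at each OR gate. This gives a set $\mathcal O$ of leaves, with labels outside $U$, such that $\theta(e)=\sum_{o\in\mathcal O}\theta(o)$ for every flow. Let $1_v\in\mathbb R^M$ indicate the leaves in $\mathcal O$ labelled $v$.

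Four-wise independence gives $\sum_j(H\vartheta)_j^4\le3\ell\|\vartheta\|^4$. By the Cauchy–Schwarz inequality, any set of at most $\ell/12$ rows carries at most half of $\|H\vartheta\|^2=\ell\|\vartheta\|^2$. For $v\notin U$, let $H_v$ consist of the rows at which bank $v$ of $x$ vanishes. Then $H_v^TH_v\succeq(\ell/2)I$.

Let $y$ equal $\eta$ at anchor $e$, equal $-H_v(H_v^TH_v)^{-1}1_v$ on these rows of each bank $v\notin U$, and vanish elsewhere. Then $\langle y,\Phi(\theta)\rangle=0$ for every flow, so $y=Qy$. Moreover, $\|y\|^2\le1+2M/\ell\le3$ and $\langle y,x\rangle=\eta x_e$. □

For $x\in\mathbb R^m$, let $U(x)$ be the set of banks with more than $\ell/24$ non-zero entries. This is how we read a solution from an estimate.

**Step 2: Parameters.** Fix $N$, $M$ and $K\in[N]$, with $M$ large. Put $p:=m^A$, where $A$ is a large constant depending on $c$ and $\varepsilon$. The notation $O^*(\cdot)$ hides a power of $m$ whose exponent is absolute. Thus every term $O^*(p^{-\varepsilon/8})$ below tends to zero once $A$ is large. All estimates are uniform in $K$ and in the instances. In both cases, $C\le m$ and $\log p\le m$ for large $M$.

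Set

$$\Lambda_0:=p^{-\varepsilon/2}\Lambda\ge1,\qquad D:=\min\{d,n/\Lambda_0\},\qquad\tau:=(\Lambda_0D/n)^{1/4}\le1.$$

For either value of $D$, definition (3) gives

$$D\ge\Lambda^2k/p,\qquad\kappa^2D\ge\Lambda n.\tag{7}$$

Next, set

$$a:=\lceil m^2k/p\rceil,\qquad G:=\lfloor D/m^4\rfloor,\qquad J:=\lfloor k/(6aGK\ell)\rfloor,\qquad s:=JGa.$$

By (7), $m^2\le a\le G$. Since $D\le p$ and $K\ell\le m$, we have $6aGK\ell\le12k/m$. Hence $J\ge1$ and

$$6sK\ell\le k\le12sK\ell.\tag{8}$$

In Case B we also have $a\le m^3$.

Finally, let $\beta:=\tau/(m\sqrt G)$, and let $\eta$ be the largest integer power of 2 not exceeding $\sqrt{G/n}/(m^2\tau)$. Since $\tau^4\ge G/n$,

$$\eta\le\tau,\qquad\frac1{2m^3\sqrt n}\le\eta\beta\le\frac1{m^3\sqrt n}.\tag{9}$$

**Step 3: The hard law.** Form $J$ clusters, each containing $a$ hubs and $G$ groups of $m$ satellites. A *slot* is a pair consisting of a group and a hub in the same cluster, so there are $s$ slots. The number of coordinates used is at most $2sm/a\le p$.

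Let $\mathcal I$ be any non-empty set of instances of the given size that have solutions of size at most $K$, and fix one such solution for each. Draw instances independently and uniformly from $\mathcal I$. In Case A, draw one per slot. In Case B, draw one per group, shared by the slots of that group. Also draw independent amplitudes $\alpha_i$, uniform on $[-1,1]$, one per slot.

Each group has a projector $P$ from Step 1. Let $\mathbf P$ be their direct sum. For a hub $h$, let $x_h$ be the satellite vector that equals $\beta\alpha_ix(\mathcal C_i)$ in each slot $i$ of $h$ and vanishes elsewhere, where $\mathcal C_i$ is the fixed solution. Define $\bar x_h$ in the same way with $[N]$ in place of $\mathcal C_i$. Both vectors lie in the range of $\mathbf P$. By (6) and (9), $\|\bar x_h\|\le\tau$ and $\|x_h-\bar x_h\|\le\tau^2$.

Take independent $\xi\sim\mathcal N(0,\mathbf P)$, $\nu_h\sim\mathcal N(0,1)$, $\nu'\sim\mathcal N(0,I_p)$ and $\zeta\sim\text{Bernoulli}(\tau^4)$. With $\sigma^2:=1+\tau^2-\tau^4\in[1,2]$, define

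$$W:=(1-\zeta+\zeta/\tau)\xi,\qquad R_h:=\frac{\bar x_h^TW}{\sigma^2}+\frac\zeta\tau\Big(\frac{(x_h-\bar x_h)^T\xi}{\tau^2}+\nu_h\Big),\qquad Y:=\frac{(W,R,0)}m+\frac{\nu'}{\sqrt\kappa}.\tag{10}$$

Given the instances and amplitudes, the sample consists of $n$ independent copies of $Y$. If $d\ge n$, then $\tau=1$ and $Y$ is Gaussian, as part (ii) requires. Direct calculation gives

$$\operatorname{Cov}(W)=\sigma^2\mathbf P,\qquad\operatorname{Cov}(W,R_h)=x_h,\qquad\operatorname{Var}(R_h)\le6\tau^2.$$

The coordinates of $W$ and $R$ have fourth moments $O(1)$, so $\mathbb EY_u^4\le3$ for large $M$.

Let $S:=\operatorname{Cov}(Y)\succeq\kappa^{-1}I$. Different clusters are uncorrelated. One cluster has at most $Gm^2+a^2+4GaK\ell\le6GaK\ell$ non-zero off-diagonal entries, so $|S|_0\le k$ by (8). Each row has at most $Gm+a\le d$ of them.

It remains to bound $\|S\|_2$. Let $X$ and $\bar X$ have columns $x_h$ and $\bar x_h$. Split $\bar X$ and $(X-\bar X)/\tau$ into $m$ submatrices each, according to the position of a satellite in its group. Given the instances, each submatrix has independent centered entries bounded by $G^{-1/2}$, with at most $G$ non-zero entries in any row or column. Apply (F1) to the symmetric dilations. With probability at least $1-2m/p$, both matrices have norm $O(\sqrt m)$. Then $\|\operatorname{Cov}(W,R)\|_2\lesssim m$, and $S\preceq I$.

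The law of $Y$ therefore belongs to $\mathcal P_0(k,d,\kappa)$ with probability $1-o(1)$. Consequently, (5) holds with overall probability at least $1/2-o(1)$.

**Step 4: What positivity implies.** Put $\gamma:=m^2/\kappa$ and $\varrho^2:=9m^4\mathcal R/s$. From (7) and (8),

$$\gamma^2\le\frac{m^4D}{\Lambda n},\qquad\varrho^2=O^*\Big(\frac{p^{-\varepsilon/2}\Lambda_0}n\Big),\qquad\frac aG=O^*(\Lambda^{-2}).$$

Substituting $\tau^4=\Lambda_0D/n$ yields

$$\gamma\le\tau^2,\qquad\varrho^2G=O^*(p^{-\varepsilon/2}\tau^4),\qquad\frac{(\gamma+\varrho\sqrt a)\tau^2}G=O^*\Big(\frac{p^{-\varepsilon/4}}n\Big).\tag{11}$$

Let $\mathcal T$ be the set of matrices $T$, indexed by satellites and hubs, such that

$$T\succeq0,\qquad|T|_0\le Ck,\qquad\|T_{WW}-\sigma^2\mathbf P-\gamma I\|_F\le\varrho\sqrt s,\qquad\operatorname{tr}T_{RR}\le8Ja\tau^2.$$

This set does not depend on the amplitudes. On the event (5), the corresponding block $\widehat T$ of $m^2\widehat S$ lies in $\mathcal T$. Indeed, its Frobenius error is at most $\varrho\sqrt s$, and hence $\operatorname{tr}\widehat T_{RR}\le Ja(6\tau^2+\gamma+\varrho\sqrt G)$.

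For $T\in\mathcal T$, let $t_i\in\mathbb R^m$ be its part in slot $i$, and let $z_i:=Qt_i$, using the projector of that group. Take vectors $y_i=Qy_i$ with $\|y_i\|^2\le m$. Place them in a satellite-by-hub matrix $\Xi$ that vanishes outside the slots, so that $\mathbf P\Xi=0$. Since $T\succeq0$, each column satisfies $(\Xi_h^TT_{Wh})^2\le(\Xi_h^TT_{WW}\Xi_h)T_{hh}$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_i\langle y_i,z_i\rangle\Big)^2\le\langle T_{WW}-\sigma^2\mathbf P,\ \Xi\Xi^T\rangle\,\operatorname{tr}T_{RR}.$$

The matrix $\Xi\Xi^T$ has trace at most $sm$, and its $JGm^2$ entries within groups are bounded by $am$. Let $b$ be the largest modulus of its entries between different groups. At most $Ck$ such positions are non-zero in $T$. Therefore

$$\Big(\frac1s\sum_i\langle y_i,z_i\rangle\Big)^2\le\frac{8\tau^2}G\Big(\gamma m+\varrho m^2\sqrt a+\varrho b\sqrt{Ck/s}\Big).\tag{12}$$

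In Case B, $b\le am=O^*(1)$ for every $\Xi$. Taking $y_i=z_i/\|z_i\|$ when $z_i\ne0$, and using (11), we find

$$\sup_{T\in\mathcal T}\frac1s\sum_i\|z_i\|=O^*(p^{-\varepsilon/8}n^{-1/2}).\tag{13}$$

In Case A, take $y_i=Q\boldsymbol\epsilon_i$ with independent sign vectors. An entry of $\Xi\Xi^T$ between different groups is then a sum of at most $a$ independent centered terms bounded by $m$. Hoeffding's inequality gives $\mathbb Eb\lesssim m\sqrt{a\log p}$. By (11), (12) and Jensen's inequality,

$$\mathbb E\sup_{T\in\mathcal T}\frac1s\sum_i\langle\boldsymbol\epsilon_i,z_i\rangle=O^*(p^{-\varepsilon/8}n^{-1/2}).\tag{14}$$

**Step 5: Most slots are solved.** Call slot $i$ *defective* for $T$ if its task contains a root $e$ that $U(t_i)$ does not satisfy, although $|t_{i,e}-\beta\alpha_i|\le\beta/m^2$. We claim that, given the instances,

$$\mathbb E_\alpha\sup_{T\in\mathcal T}\frac{\#\{\text{defective slots}\}}s=o(1).\tag{15}$$

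In Case B, Lemma 1 and (9) show that a defective slot with $|\alpha_i|\ge2/m^2$ has $\|z_i\|\ge1/(4m^5\sqrt n)$. Since $\mathbb P(|\alpha_i|<2/m^2)=2/m^2$, the claim follows from (13).

In Case A, let $\mathcal X_e:=\{x:U(x)\cap e=\emptyset\}$ for each $t$-subset $e$. For $x,x'\in\mathcal X_e$, Lemma 1 applies to $x-x'$ with $U=[N]\setminus e$. It gives $\eta|x_e-x'_e|\le2\|Qx-Qx'\|$. Hence

$$\varphi_e(z):=\inf_{x\in\mathcal X_e}\{\eta x_e+2\|z-Qx\|\}$$

is finite and 2-Lipschitz, and $\varphi_e(Qx)=\eta x_e$ on $\mathcal X_e$. Define

$$f(z,\alpha):=\min\Big\{1,\ \Big(2-m^2\min_e\Big|\frac{\varphi_e(z)}{\eta\beta}-\alpha\Big|\Big)_+\Big\}.$$

A defective slot has $f(z_i,\alpha_i)=1$. For fixed $z$, the function $f$ vanishes unless $\alpha$ lies in one of at most $M$ intervals of length $4/m^2$. Thus $\mathbb E_\alpha f(z,\alpha)\le2/m$. By (9), $f$ is $4m^5\sqrt n$-Lipschitz in $z$. Symmetrization, (F2) and (14) now give

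$$\mathbb E_\alpha\sup_{T\in\mathcal T}\frac1s\sum_if(z_i,\alpha_i)\le\frac2m+8\sqrt2\,m^5\sqrt n\ \mathbb E\sup_{T\in\mathcal T}\frac1s\sum_i\langle\boldsymbol\epsilon_i,z_i\rangle=o(1).$$

This proves (15).

Now consider $\widehat T$ on the event (5). For a root in the task, the true anchor is $\beta\alpha_i$. By (11), the fraction of slots with an anchor error above $\beta/m^2$ is at most

$$m^4\varrho^2/\beta^2=m^6\varrho^2G/\tau^2=o(1).$$

The slots contain at most $Ck/2\le6CsK\ell$ non-zero entries, so $\sum_i|U(\hat t_i)|\le144CKs$. At most one tenth of the slots therefore have $|U(\hat t_i)|>1440CK$.

Say that slot $i$ is *solved* if $U(\hat t_i)$ is a solution of its instance of size at most $1440CK$. The expected fraction of solved slots is at least $\frac12\cdot\frac9{10}-o(1)$. Hence some fixed slot $i_0$ is solved with probability at least $0.4$.

**Step 6: Removing the solution.** In (10), replace the fixed solution by $[N]$ in slot $i_0$. In Case B, do so in all slots of its group. At most $m^3$ slots change. By (6) and (9), each changes $x_h$ by a vector $\delta$ with $\|\delta\|\le1/(m^2\sqrt n)$.

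Given $(\zeta,\xi)$, nothing changes if $\zeta=0$. If $\zeta=1$, the hubs are independent Gaussian variables, and an affected mean moves by $\tau^{-2}\delta^T\xi$ standard deviations. Each changed slot thus contributes $\tau^4\cdot\tau^{-4}\|\delta\|^2/2$ to the Kullback–Leibler divergence of one observation. The divergence for the whole sample is at most $1/(2m)$. By Pinsker's inequality, slot $i_0$ is still solved with probability at least $0.4-o(1)$.

The modified sample depends on the instance in slot $i_0$, but not on its small solution. It is computed from that instance and from independent auxiliary data: the other instances and their solutions, the amplitudes, and Bernoulli and standard Gaussian variables. The projectors are rational and can be found by Gaussian elimination.

Finite precision causes no difficulty. Suppose that the estimator reads $B_0$ bits after the binary point, and compute the sample to accuracy $2^{-B_0-p}$. Because of the Gaussian term $\nu'/\sqrt\kappa$, with probability $1-o(1)$ no coordinate lies that close to a multiple of $2^{-B_0}$. The truncated sample is then exact. With probability $1-o(1)$, polynomially many bits of the auxiliary data and parameters suffice for this computation.

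By averaging, we can fix the auxiliary data and the estimator's random bits so that at least one third of the instances in $\mathcal I$ are solved. This gives a circuit whose size is bounded by a polynomial in $M$ that does not depend on $\mathcal I$.

Start with all instances that have a solution of size at most $K$, and repeat the construction on those left unsolved. There are at most $2^{\operatorname{poly}(M)}$ instances, so polynomially many circuits solve them all. Run these circuits for every $K\in[N]$, check their outputs, and keep the smallest solution. The resulting polynomial-size circuits have approximation ratio $1440C$.

In Case A, this ratio is less than $t-1$. In Case B, it is $\exp(O((\log M)^{1-c}))$. By (F4), or by (F5) with $c/2$, we conclude that NP ⊆ P/poly. □

### Proof of Theorem 3

(i) On the event (4), any member of $\mathcal U(pd,d,\infty)$ within $\lambda_0$ of $\widetilde\Sigma$ in the max norm has error at most $2\lambda_0$.

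For polynomial time, run Algorithm 1 on the matrix $\widetilde S$ of Section 3, with $\lambda=\lambda_0$, $\kappa=\infty$ and $g=\lambda_0\sqrt d$. Keep all indices in Step 2, and replace the constraints of Step 1 by

$$B\succeq0,\qquad|B-\widetilde\Sigma|_{\max}\le3\lambda_0,\qquad\max_ud_u\le4d.$$

Since $|S_{uv}|\le3\lambda_0$ on $Z$, this set contains the same ball as before. As $d\ge\log p$ for large $p$, the proof of positivity is unchanged. Each row of $\widetilde S$ has at most $d$ non-zero off-diagonal entries. By Chernoff's bound, at most $24d$ are added to each row, except with probability $p2^{-24d}$. Finally, $w_u\le5\lambda_0\sqrt d$, which gives the error bound.

(ii) Assume $\varepsilon\le c$, and repeat Case A above with

$$J=1,\qquad a=G=\lfloor d/(3K\ell)\rfloor,\qquad\tau^4=d/n,\qquad\kappa=n.$$

Define $s$, $\beta$, $\eta$ and $\gamma$ by the same formulas. Then (9) holds, and at most $dm\le p$ coordinates are used. A hub row has at most $2GK\ell+a\le d$ non-zero off-diagonal entries, and a satellite row has at most $m+a\le d$. Step 3 therefore produces an admissible law with probability $1-o(1)$.

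When the estimator succeeds, $\widehat T$ has entrywise error at most $\varrho:=m^2p^{-\varepsilon}\tau^2$. We have $\gamma\le\varrho\le\tau^2$. Thus $\widehat T$ lies in

$$\mathcal T:=\{T\succeq0:\ |T_{WW}-\sigma^2\mathbf P|_{\max}\le2\varrho,\ \operatorname{tr}T_{RR}\le8a\tau^2\}.$$

For $T\in\mathcal T$, positivity and $\mathbf P\Xi=0$ give

$$\langle T_{WW},\Xi\Xi^T\rangle\le\|\Xi\|_2^2\,\langle T_{WW},I-\mathbf P\rangle\le2Gm^2\varrho\,\|\Xi\|_2^2.$$

With $y_i=Q\boldsymbol\epsilon_i$, the matrix $\Xi$ is a projection of a $Gm\times G$ matrix of independent signs, so $\mathbb E\|\Xi\|_2^2\lesssim Gm$. Since $s=G^2$, the left side of (14) is

$$O^*\big((\varrho\tau^2/G)^{1/2}\big)=O^*(p^{-\varepsilon/2}n^{-1/2}).$$

Hence (15) holds. The condition $n\ge d^3$ gives $\tau\sqrt G\le1$, so $\varrho\le\beta/m^2$ and every anchor is accurate. The slots contain at most $Cda\le6CsK\ell$ non-zero entries, as before. The rest of Step 5 and all of Step 6 apply unchanged. □
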